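# Stable Sample Compression for Neural Networks and Algebraic Classes: Ask Monotone, Choose Blind

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample compression scheme is *stable* if deleting examples that it did not store leaves its output unchanged. Such a learner unlearns those examples for free, and can name the examples to which it owes credit. Small stable schemes are known for halfspaces and a few other special families, but recent work shows that their size can be exponential in the VC dimension. We show that polynomial size is nevertheless enough for every class defined by a short arithmetic computation. If a classifier with $D$ real parameters on $\mathbb R^n$ is determined by the signs of $s$ polynomials of degree $\Delta$, then its class has a deterministic stable scheme of size $\mathrm{poly}(n,D,\log s,\log\Delta)$. In particular, ReLU networks with $W$ weights have stable schemes of size $\mathrm{poly}(W)$, with no margin or precision assumption and no dependence on the sample size. We also prove that a polynomial dependence on $n$ is necessary, even when $D=2$.

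## 1. Introduction

A deployed model is increasingly expected to account for its training data. A user may ask for a record to be removed, and a creator may ask whether their work influenced the model. Both requests are easy to answer for a hard margin SVM. Its support vectors determine it, and retraining after any other examples are deleted returns the same classifier. A learner with this property is a *stable sample compression scheme* (Bousquet et al., 2020).

Without stability, every class of VC dimension $d$ can be compressed to $O(d^2\log^2 d)$ examples (Cai et al., 2026). With stability, quadratic lower bounds are known [P1, P2], and Wu (2026) proved an exponential one. The published small stable schemes rely on special structure, such as linear separation, closure under intersection, or a finite mistake bound. We know of no polynomial bound even for intersections of two halfspaces. This leaves a basic question: *Do the nonconvex classes used in machine learning, such as neural networks, have stable compression schemes of polynomial size?*

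Our approach resembles a design principle of Lu et al. (2025). They unlearn by training on a core set whose selection test is *monotone* under deletion. They obtain monotonicity by keeping the labels out of the test, and accept some loss of accuracy in return. Our scheme is a search over parameters. Each decision of our learner is either a monotone function of the sample or is made without consulting the sample. The resulting loss of accuracy is absorbed by a majority vote.

**Contributions.**

- We give a framework that turns any learner making few *monotone queries* into a small stable scheme.
- We construct *a stable scheme of polynomial size for every algebraic class*. This covers ReLU networks of any depth, intersections of halfspaces, decision trees, and nearest-prototype rules. The scheme is deterministic and uses no side information.
- We prove that decision stumps on $\mathbb R^n$ need stable schemes of size at least $\sqrt{n/3}$. Hence the input dimension cannot be removed from our bound.

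The second bullet also gives exact counterfactual credit attribution for these classes with polynomially many credited examples. The general bound of Livni et al. (2024) grows with the sample size, and they asked whether this growth can be avoided.

## 2. Setup and Stability Definition

Let $\mathcal Z=\mathbb R^n\times\{\pm1\}$. A sample is a finite set $S\subseteq\mathcal Z$. It is *realizable* by a class $\mathcal H$ if some $h\in\mathcal H$ labels all of it correctly.

**Definition 2.1 (Stable Compression).** A stable compression scheme of size $k$ for $\mathcal H$ maps each sample $S$ to a core set $\kappa(S)\subseteq S$ with $|\kappa(S)|\le k$, and each core set $R$ to a classifier $\rho(R)$, so that:

1. if $S$ is realizable, then $\rho(\kappa(S))$ is correct on all of $S$;
2. if $\kappa(S)\subseteq S'\subseteq S$, then $\kappa(S')=\kappa(S)$.

The classifier may lie outside $\mathcal H$. For a sample given as a sequence, we keep the first occurrence of each core example. Some authors only require $\rho(\kappa(S'))=\rho(\kappa(S))$ in the second condition. Our upper bound meets the stronger requirement, and our lower bound holds under the weaker one. Further related work appears in Appendix A.

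### 2.1 Which Classes Are Algebraic?

**Definition 2.2 (Algebraic Class).** A class $\mathcal H=\{h_\theta:\theta\in\mathbb R^D\}$ is *algebraic* if
$$h_\theta(x)=\Psi\big(\operatorname{sign}P_1(x,\theta),\dots,\operatorname{sign}P_s(x,\theta)\big)$$
for a function $\Psi:\{-1,0,1\}^s\to\{\pm1\}$ and real polynomials $P_1,\dots,P_s$ of total degree at most $\Delta$. Its *complexity* is
$$M=n+D+\lceil\log_2(s\Delta)\rceil .$$

The logarithm is what lets this definition capture deep models. Suppose $h_\theta(x)$ is computed from $(x,\theta)$ using at most $\tau$ arithmetic operations and comparisons. The computation tree has at most $2^\tau$ tests, each of a rational function whose numerator and denominator have degree at most $2^\tau$. Hence $M=O(n+D+\tau)$, as in Goldberg and Jerrum (1995).

### 2.2 Why Are the Usual Constructions Not Stable?

An ordinary scheme searches for a small subsample whose classifier fits all of $S$. Candidates are rejected because of examples that are then discarded. Deleting those examples can revive a candidate and change the output.

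Fixing parameters one at a time has the same defect. If each example rules out an interval of values of $\theta_1$, the least feasible value can depend on an arbitrarily long chain of overlapping intervals. We therefore never try to find one feasible parameter vector. We maintain many parameter regions that are feasible on average.

## 3. Stable Compression via Monotone Queries

**Definition 3.1 (Monotone Query).** A monotone query of arity $t$ assigns a set $F(T)$ to each $T\in\mathcal Z^t$, such that any two of these sets are comparable under inclusion. Its answer on $S$ is $\bigcup_{T\in S^t}F(T)$.

We think of $F(T)$ as the options that $T$ vetoes. Deletion can only shrink the answer, and one tuple witnesses all of it.

**Theorem 3.2.** *Suppose a deterministic learner is correct on every realizable sample, and accesses a nonempty sample only through at most $q\ge1$ adaptively chosen monotone queries of arity $t$, making at least one. Then it defines a stable compression scheme of size $qt$.*

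## 4. Polynomial-Size Stable Compression via Blind Bisection

**Assumptions.** Let $\mathcal H$ be algebraic of complexity $M$. The algorithm uses integers $b,L,r,N,t$ and an accuracy $\eta$. They are specified in Appendix C.1, and $b,L,r,N,t,1/\eta$ are all polynomial in $M$.

A *cell* at stage $i$ is given by a prefix $p\in\mathbb R^{i-1}$ and a nonempty closed interval $I$, possibly unbounded:
$$C=\{\theta:\ \theta_{<i}=p,\ \theta_i\in I\}.$$
For $u\in I$, let $C^{\le u}$ and $C^{\ge u}$ be the cells obtained by also requiring $\theta_i\le u$ or $\theta_i\ge u$.

The learner maintains a list $\mathcal L$ of cells with weights $w_C$ that sum to one. For a finitely supported distribution $\alpha$ on $\mathcal Z$, let $\mathrm{err}_\alpha(\theta)$ be the error of $h_\theta$, and define
$$\mathrm{val}_\alpha(C)=\min_{\theta\in C}\mathrm{err}_\alpha(\theta),\qquad \mathrm{cost}_\alpha(\mathcal L)=\sum_{C\in\mathcal L}w_C\,\mathrm{val}_\alpha(C).$$
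The minimum exists because the error takes finitely many values. We identify a tuple with its empirical distribution. The list is *$\varepsilon$-good* if $\mathrm{cost}_\alpha(\mathcal L)\le\varepsilon$ for every distribution $\alpha$ on $S$.

To measure progress, consider for a tuple $T$ the step function
$$g_{T,p}(u)=\min\{\mathrm{err}_T(\theta):\ \theta_{<i}=p,\ \theta_i=u\}.$$
Let $E$ be its set of discontinuities, which we call *breakpoints*. If $I$ has endpoints $a\le a'$, define
$$B_T(C)=|E\cap(a,a']|+|E\cap[a,a')|,\qquad \Phi_T(\mathcal L)=\sum_{C\in\mathcal L}w_C\,B_T(C)^{1/b}.$$
We use two immediate properties of this count:

- **(B1)** $B_T(C^{\le u})+B_T(C^{\ge u})=B_T(C)$ for every $u\in I$.
- **(B2)** If $B_T(C)=0$, then $g_{T,p}$ is constant on $I$.

---

**Algorithm 1: Stable Compression by Blind Bisection**

**Function** Split$(C,\varepsilon)$ *(two monotone queries)*

1. For $T\in\mathcal Z^t$, define
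$$F^-(T)=\Big\{u\in I:\ \mathrm{cost}_T(\mathcal L)+\tfrac{w_C}{2}\big(\mathrm{val}_T(C^{\le u})-\mathrm{val}_T(C)\big)>\varepsilon\Big\}.$$
Define $F^+(T)$ in the same way with $C^{\ge u}$.
2. Query $F^-$ and $F^+$, and let $G$ be the part of $I$ outside both answers. If $G=\emptyset$, halt and output the constant classifier $+1$.
3. Set $u=\mathrm{mid}(G)$. Replace $C$ by $C^{\le u}$ and $C^{\ge u}$, each with weight $w_C/2$.

**Function** Thin *(does not access $S$)*

1. The list $\mathcal L$ consists of $N$ pairs of halves. Form $\mathcal L'$ by keeping one half of each pair, with weight $1/N$. Use the lexicographically first choice such that, for **every** $T\in\mathcal Z^r$,
$$\mathrm{cost}_T(\mathcal L')\le\mathrm{cost}_T(\mathcal L)+\eta\quad\text{and}\quad\Phi_T(\mathcal L')\le\Phi_T(\mathcal L)+\eta.\tag{1}$$
2. Replace $\mathcal L$ by $\mathcal L'$.

**Function** Fix *(does not access $S$)*

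1. In each cell, fix $\theta_i=\mathrm{mid}(I)$.

**Main procedure**

1. Let $\mathcal L$ be $N$ copies of $\mathbb R^D$, each with weight $1/N$.
2. For each stage $i=1,\dots,D$:
   - Set $\varepsilon=(i-1)/(4D)$.
   - Repeat $L$ times:
     - For each of the $N$ cells $C$ in turn, call Split$(C,\varepsilon)$ and increase $\varepsilon$ by $\eta/N$.
     - Call Thin and increase $\varepsilon$ by $3\eta$.
   - Call Fix.
3. Each cell is now one parameter vector. Return the majority vote of these $N$ classifiers, with ties going to $+1$.

---

Here $\mathrm{mid}$ returns the midpoint of a bounded interval, the point one unit inside a half-line, and $0$ for $\mathbb R$. Each $F^-(T)$ is downward closed in $I$ and each $F^+(T)$ is upward closed. So both are monotone queries, and $G$ is an interval.

**Theorem 4.1.** *Every algebraic class of complexity $M$ has a stable compression scheme of size $O(M^{90})$. On a nonempty realizable sample, its output is a majority vote of members of the class.*

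We have not optimized the exponent. The full proof is in Appendix C.

**Proof Sketch.** The initial list is $0$-good. In Split, the two queries cannot veto the whole interval, since a suitable mixture of their witnesses would then have cost above $\varepsilon$. Thus the list remains good after each cell gives equal weight to its two halves.

A step function $g_{T,p}$ can have exponentially many breakpoints, so keeping every half would take exponentially many cells. A random half, however, inherits half of the breakpoints and preserves the cost in expectation. Real algebraic geometry shows that the tuples in $\mathcal Z^r$ induce few different costs and breakpoint counts. Hence one choice of halves works for all tuples at once, and Thin can make that choice without knowing which tuples are in $S$.

After $L$ rounds, each tuple has no breakpoint in most cells, so Fix costs little. The final list is $1/4$-good, which makes the majority vote correct. Theorem 3.2 gives stability. ∎

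**Corollary 4.2.** *If $h_\theta(x)$ is computable with $\tau$ arithmetic operations and comparisons, then $\mathcal H$ has a stable compression scheme of size $\mathrm{poly}(n,D,\tau)$.*

This follows from Section 2.1. It gives size $\mathrm{poly}(W)$ for any feedforward ReLU or threshold architecture with $W$ weights. It gives size $\mathrm{poly}(k,n)$ for intersections of $k$ halfspaces, unions of $k$ boxes, decision trees with $k$ leaves, and nearest-prototype rules with $k$ prototypes. Discrete choices, such as the feature tested at a tree node, are encoded by additional real parameters.

**Unlearning and Credit Attribution.** A deletion request that avoids the core set needs no update, because retraining would return the same classifier and the same core set. By Example 1 of Livni et al. (2024), crediting the core set gives a $(0,0)$-counterfactual credit attributor. The number of credited examples is $\mathrm{poly}(M)$ for every sample size.

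## 5. A Lower Bound in the Input Dimension

The standard VC bound for algebraic classes involves $D$ and $\log(s\Delta)$, but not $n$. One might hope for the same in Theorem 4.1. Consider the decision stumps on $\mathbb R^n$, which predict $+1$ exactly when $x_j>c$. Taking $\theta=(j,c)$ places them in an algebraic class with $D=2$, $s=2n$ and $\Delta=1$.

**Theorem 5.1.** *Every stable compression scheme for decision stumps on $\mathbb R^n$ has size at least $\sqrt{n/3}$. This holds even if only the classifier is required to be stable.*

Stumps have VC dimension $O(\log n)$. An exponential gap between VC dimension and stable compression size was first proved by Wu (2026). The role of Theorem 5.1 is to show that the polynomial in Theorem 4.1 must involve $n$.

## 6. Conclusion

We showed that every algebraic class has a stable compression scheme of polynomial size, and that a polynomial dependence on the input dimension is unavoidable. The construction separates the decisions that need the data, which are monotone, from the remaining decisions, which are made for all datasets at once. Our result concerns the number of stored examples. The algorithm is not computationally efficient, and its exponent is large. Finding the right exponent, and covering sigmoid or softmax units, remain open.

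## References

- Alon, Livni, Malliaris and Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.
- Attias, Hanneke and Ramaswami. Sample compression scheme reductions. arXiv:2410.13012, 2024.
- Basu, Pollack and Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.
- Bousquet, Hanneke, Moran and Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
- Cai, Gupta, Jiang, Liaw, Mehta, Moran, Velegkas, Wang and Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
- Chazelle and Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms*, 1996.
- Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. 1975.
- da Cunha, Larsen and Ritzert. Boosting, voting classifiers and randomized sample compression schemes. 2024.
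- Goldberg and Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- Hanneke and Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. ALT, 2021.
- Johnson and Laskowski. Compression schemes, stable definable families, and o-minimal structures. *Discrete Comput. Geom.*, 2010.
- Li, Long and Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.
- Littlestone and Warmuth. Relating data compression and learnability. Manuscript, 1986.
- Livni, Moran, Nissim and Pabbaraju. Credit attribution and stable compression. arXiv:2406.15916, 2024.
- Lu, Sekhari and Sridharan. System-aware unlearning algorithms: use lesser, forget faster. ICML, 2025.
- Moran and Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 2016.
- Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.*, 1992.
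- Sharir and Welzl. A combinatorial bound for linear programming and related problems. STACS, 1992.
- Wu, 2026, Theorem 1, as cited in [P4].
- [P1] Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318.
- [P2] Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478.
- [P3] Stable sample compression and recursive teaching at finite Littlestone dimension. arXiv:2612.25536.
- [P4] Proper sample compression requires exponential size. arXiv:2612.44200.

## A. Related Work

Sample compression was introduced by Littlestone and Warmuth (1986). Ordinary schemes of bounded size were given for algebraic classes by Johnson and Laskowski (2010), and for all VC classes by Moran and Yehudayoff (2016). Cai et al. (2026) obtained a near-quadratic bound. These results do not provide stability.

Bousquet et al. (2020) used stable schemes for halfspaces, maximum classes and intersection-closed classes to prove optimal generalization bounds. Hanneke and Kontorovich (2021) treated margins and the Perceptron. The bounds of [P3] require finite Littlestone dimension, which already fails for real thresholds. A single polynomial threshold can be treated as a halfspace over its monomials, but there may be exponentially many monomials, and this does not handle Boolean combinations.

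The randomized scheme of da Cunha et al. (2024), used by Livni et al. (2024), stores $O(d\log m)$ of $m$ examples at constant failure probability. Attias et al. (2024) take stable binary schemes as a hypothesis in reductions for multiclass, real-valued and robust learning.

Several ingredients of our proofs are classical. Storing the witness of an extremum is the basic step in LP-type optimization (Sharir and Welzl, 1992). Thin follows the halving method for $\varepsilon$-approximations (Chazelle and Matoušek, 1996). Processing parameters in order follows cylindrical decomposition (Collins, 1975). In the lower bound, we use Ramsey's theorem in the manner of Alon et al. (2019), and the last step adapts the standard argument against proper stable schemes for singletons (see Bousquet et al., 2020, and [P4]).

## B. Proofs from Section 3

**Proof of Theorem 3.2.** Let $\kappa(\emptyset)=\emptyset$, and let $\rho(\emptyset)$ be constant. Now let $S\ne\emptyset$, and order $\mathcal Z^t$ lexicographically. For each query, the finitely many sets $F(T)$ with $T\in S^t$ form a chain, so one of them equals the answer. Call the first such $T$ the *witness*. Let $\kappa(S)$ consist of the examples in the witnesses, so that $1\le|\kappa(S)|\le qt$.

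Suppose $\kappa(S)\subseteq S'\subseteq S$. We show by induction that the runs on $S$ and $S'$ agree. If they have agreed so far, they make the same next query. Its witness for $S$ lies in $(S')^t\subseteq S^t$. So the answer on $S'$ is the same, and the same tuple is the first to attain it.

Thus $\kappa(S')=\kappa(S)$, and the outputs agree. Define $\rho(R)$ by running the learner on $R$. Taking $S'=\kappa(S)$ shows that $\rho(\kappa(S))$ is the learner's output on $S$. ∎

## C. Proofs from Section 4

### C.1 Notation

All implicit constants are absolute. By Theorem E.1, if $\mathcal H$ shatters $v$ points then $2^v\le(2vs\Delta)^{O(D)}$. So the VC dimension is at most some $d=O(M^2)$. With $c$ as in Theorem E.4, we set:

- $b=C_0M^2$;
- $L=b\lceil\log_2(16D)\rceil$;
- $\eta=1/(56DL)$;
- $r=\lceil cd/\eta^2\rceil$;
- $N=\lceil C_1M^4r^2/\eta^2\rceil$;
- $t=\lceil cdN^2/\eta^2\rceil$.

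The integer constants $C_0$ and $C_1$ are fixed, in that order, in Lemmas C.2 and C.4.

By Theorem E.4, for each distribution $\alpha$ on $S$ there are $T\in S^r$ and $T'\in S^t$ whose errors are within $\eta$ and $\eta/N$ of $\mathrm{err}_\alpha$, uniformly in $\theta$. Minima and averages preserve these bounds. So for every list $\mathcal L$,
$$|\mathrm{cost}_T(\mathcal L)-\mathrm{cost}_\alpha(\mathcal L)|\le\eta,\qquad|\mathrm{cost}_{T'}(\mathcal L)-\mathrm{cost}_\alpha(\mathcal L)|\le\eta/N.\tag{2}$$

**Proof of Theorem 4.1.** Thin is well defined by Lemma C.4. Let $S$ be nonempty and realizable. We prove by induction that the list is $i/(4D)$-good after stage $i$. The initial list is $0$-good, since each cell contains a parameter vector that is correct on $S$.

*The cost of a round.* By Lemma C.1, Split does not halt on an $\varepsilon$-good list, and returns an $(\varepsilon+\eta/N)$-good list. Suppose Thin turns $\mathcal L$ into $\mathcal L'$. Given $\alpha$, choose $T\in S^r$ as in (2). By (1),
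$$\mathrm{cost}_\alpha(\mathcal L')\le\mathrm{cost}_T(\mathcal L')+\eta\le\mathrm{cost}_T(\mathcal L)+2\eta\le\mathrm{cost}_\alpha(\mathcal L)+3\eta .$$
So throughout the rounds, the list is $\varepsilon$-good for the algorithm's current $\varepsilon$. The $L$ rounds increase $\varepsilon$ by $4L\eta$.

*The decay of the potential.* Fix any $T\in\mathcal Z^r$. At the start of a stage, $\Phi_T\le2$ by Lemma C.2. By (B1) and concavity,
$$\tfrac12\Big(B_T(C^{\le u})^{1/b}+B_T(C^{\ge u})^{1/b}\Big)\le\Big(\tfrac12B_T(C)\Big)^{1/b}.$$
Thus splitting all $N$ cells multiplies $\Phi_T$ by at most $2^{-1/b}$. Thin then adds at most $\eta$. After $L$ rounds,
$$\Phi_T\le2\cdot2^{-L/b}+L\eta\le\frac1{8D}+L\eta .$$

*The cost of Fix.* If $B_T(C)=0$, then fixing $\theta_i$ leaves $\mathrm{val}_T(C)$ unchanged, by (B2). Otherwise it increases $\mathrm{val}_T(C)$ by at most $1\le B_T(C)^{1/b}$. So Fix increases $\mathrm{cost}_T$ by at most $\Phi_T$. Applying (2) before and after Fix, it increases each $\mathrm{cost}_\alpha$ by at most $2\eta+L\eta+1/(8D)$.

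The total increase in one stage is therefore at most $7L\eta+1/(8D)=1/(4D)$. This completes the induction.

*Correctness and size.* The final list is $1/4$-good. Taking $\alpha$ to be a point mass shows that each example of $S$ is misclassified by at most $N/4$ of the final classifiers. Their majority is therefore correct on $S$.

On any nonempty sample, the algorithm makes at most $2DLN$ monotone queries of arity $t$ and has no other access to the sample. Theorem 3.2 gives a stable scheme of size $2DLNt$. Up to powers of $\log M$, we have $DL\lesssim M^3$, $r\lesssim M^8$, $N\lesssim M^{26}$ and $t\lesssim M^{60}$. The size is thus $O(M^{90})$. ∎

### C.2 Auxiliary Results

**Lemma C.1.** *If $\mathcal L$ is $\varepsilon$-good, then $G\ne\emptyset$ in Split$(C,\varepsilon)$, and the new list is $(\varepsilon+\eta/N)$-good.*

**Proof.** Let $T^-,T^+\in S^t$ be witnesses for the two queries. Define
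$$\sigma^\pm=\varepsilon-\mathrm{cost}_{T^\pm}(\mathcal L),\qquad e^\pm(\theta)=w_C\big(\mathrm{err}_{T^\pm}(\theta)-\mathrm{val}_{T^\pm}(C)\big)\quad(\theta\in C).$$
All of these quantities are nonnegative.

Suppose $G=\emptyset$, and take $\theta\in C$. Then $\theta_i$ lies in $F^-(T^-)$ or in $F^+(T^+)$. In the first case $e^-(\theta)>2\sigma^-$, because $\theta\in C^{\le\theta_i}$. In the second case, likewise, $e^+(\theta)>2\sigma^+$. The functions $e^\pm$ take finitely many values. Hence there is $\xi>0$ such that every $\theta\in C$ satisfies
$$e^-(\theta)\ge2(\sigma^-+\xi)\quad\text{or}\quad e^+(\theta)\ge2(\sigma^++\xi).$$

Choose positive $\lambda^-,\lambda^+$ that sum to one and satisfy
$$\lambda^-(\sigma^-+\xi)=\lambda^+(\sigma^++\xi)=:\zeta .$$
Then $\lambda^-e^-(\theta)+\lambda^+e^+(\theta)\ge2\zeta$ throughout $C$.

Let $\alpha=\lambda^-T^-+\lambda^+T^+$. Every cell satisfies $\mathrm{val}_\alpha\ge\lambda^-\mathrm{val}_{T^-}+\lambda^+\mathrm{val}_{T^+}$, and for $C$ the gap is at least $2\zeta/w_C$. Therefore
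$$\mathrm{cost}_\alpha(\mathcal L)\ge\lambda^-(\varepsilon-\sigma^-)+\lambda^+(\varepsilon-\sigma^+)+2\zeta=\varepsilon+\xi .$$
This contradicts the assumption that $\mathcal L$ is $\varepsilon$-good. So $G\ne\emptyset$.

Now let $u\in G$ and $T\in S^t$. Since $C=C^{\le u}\cup C^{\ge u}$, one of the halves has the same $\mathrm{val}_T$ as $C$. The cost of the new list under $T$ is therefore the larger of the two expressions that define $F^-(T)$ and $F^+(T)$. Both are at most $\varepsilon$. The second bound in (2) finishes the proof. ∎

**Lemma C.2.** *If $C_0$ is large enough, then $B_T(C)\le2^b$ for every cell $C$ and every $T\in\mathcal Z^r$.*

**Proof.** Let $x_1,\dots,x_r$ be the inputs in $T$. Consider the $rs$ polynomials $P_j(x_l,p,u,\theta_{>i})$ in the variables $(u,\theta_{>i})$. By Theorem E.1 they have at most $K=(2rs\Delta)^{O(D)}$ regions. The error $\mathrm{err}_T$ is constant on each region, and each region projects to an interval on the $u$-axis.

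The value $g_{T,p}(u)$ depends only on which of these intervals contain $u$. So every breakpoint is an endpoint of one of them, and $B_T(C)\le4K$. Since $\log r=O(\log(C_0M))$, we have $\log_2(4K)=O(M^2+M\log C_0)$. This is at most $C_0M^2$ for large $C_0$. ∎

**Lemma C.3.** *Fix $2N$ cells at the same stage. As $T$ ranges over $\mathcal Z^r$, the vector $\big(\mathrm{val}_T(C),B_T(C)\big)_C$ takes at most $\exp\big(O(M^4r^2+Mr\log N)\big)$ values.*

**Proof.** Fix the labels of $T$, which costs a factor $2^r$. Let $z\in\mathbb R^{nr}$ collect its inputs. For each cell, with prefix $p$, and each $j\in\{0,\dots,r\}$, consider the set
$$\{(z,u):g_{T,p}(u)\le j/r\}=\{(z,u):\exists\,\theta_{>i}\ \ \mathrm{err}_T(p,u,\theta_{>i})\le j/r\}.$$
The condition under the quantifier is determined by the signs of $rs$ polynomials of degree at most $\Delta$. By Theorem E.2, membership in the set is determined by the signs of polynomials in $(z,u)$ whose number and degrees are at most $(2rs\Delta)^{O(Dnr)}=2^{O(M^3r)}$. When $i=D$, no elimination is needed.

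Let $\mathcal Q$ contain all these polynomials, together with $u-a$ for each finite endpoint $a$ of each cell. Its size and degrees are at most $N2^{O(M^3r)}$. Apply Theorem E.3 to $\mathcal Q$, and let $U\subseteq\mathbb R^{nr}$ be a region of the resulting family. Then $U\times\mathbb R$ is divided into an ordered sequence of graphs and bands, on each of which all members of $\mathcal Q$ have constant sign.

Consequently, for each cell and all $z\in U$:

- $g_{T,p}(u)$ has a fixed value on each graph and on each band;
- each finite endpoint of $I$ lies on a fixed graph, so $I$ consists of a fixed collection of graphs and bands;
- the breakpoints lie on exactly those graphs whose value differs from that of an adjacent band.

Thus $\mathrm{val}_T(C)$ and $B_T(C)$ are constant on $U$. By Theorem E.1, the number of regions $U$ is at most $\big(N2^{O(M^3r)}\big)^{O(nr)}$, which gives the bound. ∎

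**Lemma C.4.** *If $C_1$ is large enough, then a choice satisfying (1) always exists.*

**Proof.** Keep one half of each pair independently and uniformly at random. For a fixed $T$, the expectations of $\mathrm{cost}_T(\mathcal L')$ and $\Phi_T(\mathcal L')$ are $\mathrm{cost}_T(\mathcal L)$ and $\Phi_T(\mathcal L)$. By Lemma C.2, each is an average of $N$ independent variables in $[0,2]$. By Hoeffding's inequality, each inequality in (1) fails with probability at most
$$\exp(-N\eta^2/2)\le\exp(-C_1M^4r^2/2).$$
These events depend on $T$ only through the vector in Lemma C.3. Since $\log N=O(\log(C_1M))$, a union bound gives total failure probability below one for large $C_1$. ∎

## D. Proofs from Section 5

**Proof of Theorem 5.1.** Consider a scheme of size $k$, where necessarily $k\ge1$, and write $A(S)=\rho(\kappa(S))$. If the scheme takes sequences, list each sample in lexicographic order. We prove that $n\le2k^2+k$, which implies the theorem. Set
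$$F=k!,\qquad\mu=k(2F+1)+1,\qquad Q=n\mu+1 .$$

*Step 1: reduction to comparisons.* For a finite set $E\subset\mathbb N$, record the values $A(S)(x)$ for all $x\in E^n$ and all realizable $S\subseteq E^n\times\{\pm1\}$. Color $E$ by this table, after identifying $E$ with $\{1,\dots,|E|\}$ in increasing order. There are finitely many colors for each size. By Ramsey's theorem, there is an infinite set on which the color depends only on $|E|$, for all $|E|\le n(2Q+1)$.

Take $n$ consecutive blocks of $2Q+1$ elements from this set. Use block $j$ for coordinate $j$, and rename its elements $-Q,\dots,Q$. On the resulting grid, $A(S)(x)$ depends only on the *order type* of $(S,x)$, meaning the labels and the comparisons within each coordinate. Indeed, if two pairs have the same order type, the increasing bijection between the original values that they use carries one pair to the other.

*Step 2: the samples.* Define the *depth* of a value $v$ to be $Q-|v|$. Let $X$ be the set of grid points whose coordinate depths sum to $n\mu$. No such point has a zero coordinate.

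Say that $(x,y)$ is *wrong* at $j$ if $\operatorname{sign}x_j\ne y$. Let $S_j$ contain every $(x,y)$ with $x\in X$ that is wrong in at most $k$ coordinates and is not wrong at $j$. The stump $x_j>0$ realizes $S_j$. Write $h_j=A(S_j)$ and $R_j=\kappa(S_j)$. With $a=Q-\mu$, the cube $\{\pm a\}^n$ lies in $X$.

*Step 3: on the cube, each $h_j$ depends on at most $k$ coordinates.* Write $R=R_j$. For each coordinate $l$, choose
$$c_l\in\{0,\ 2F+1,\ \dots,\ k(2F+1)\}$$
at distance more than $F$ from every depth that occurs in coordinate $l$ of $R$. This is possible because each of the at most $k$ depths excludes at most one candidate. Call an entry in coordinate $l$ *deep* if its depth exceeds $c_l$.

Form the $0/1$ matrix with one row for each example of $R$, marking its deep entries. Let $J$ be the set of coordinates on which every kernel vector vanishes. The corresponding unit vectors lie in the row space, so $|J|\le k$.

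Fix $i\notin J$. Apply Cramer's rule to a minimal dependent set of columns containing $i$. This gives an integer kernel vector $v$ with $v_i>0$ and $\|v\|_\infty\le F$.

Let $R^\pm$ be obtained from $R$ by adding $\pm v_l$ to the depth of each deep entry in coordinate $l$, keeping signs and labels. Deep entries remain deep, and the total depth of each example is preserved. So $R^\pm\subseteq S_j$, and stability gives
$$A(R^-\cup R)=h_j=A(R\cup R^+).$$

Define a map $\psi$ on the grid coordinatewise. It fixes zero entries and entries that are not deep. For any other entry in coordinate $l$, it keeps the sign, adds $v_l$ to the depth, and clips the depth to $[c_l,Q]$. An entry clipped to depth $Q$ becomes zero.

The map $\psi$ sends $R^-$ to $R$ and $R$ to $R^+$. The deep entries of these three sets have depths strictly between $c_l$ and $Q$, and their other entries have depths below $c_l$. Clipping therefore changes no comparison with any of them. So for every grid point $x$, the pairs $(R^-\cup R,x)$ and $(R\cup R^+,\psi(x))$ have the same order type. By Step 1,
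$$h_j(x)=h_j(\psi(x)).$$

Take two cube points that differ only in coordinate $i$. Since $\mu>c_i$ and $v_i>0$, iterating $\psi$ sends that coordinate to zero in both points. Their other coordinates evolve identically, so the two points eventually coincide. Hence $h_j$ agrees on them, and on the cube $h_j$ depends only on the coordinates in $J$.

*Step 4: most of the $h_i$ coincide.* Let $W_i$ be the set of coordinates where some example of $R_i$ is wrong, so that $|W_i|\le k^2$. If $i\notin W_j$ and $j\notin W_i$, then $R_i\cup R_j\subseteq S_i\cap S_j$. Stability then gives $h_i=A(R_i\cup R_j)=h_j$.

By averaging, some $j$ lies in at most $k^2$ of the sets $W_i$. For this $j$, at most $2k^2$ indices $i$ have $h_i\ne h_j$. Let $J$ be the set from Step 3 for $h_j$.

If $n>2k^2+k$, there is $i\notin J$ with $h_i=h_j$. Let $x=(a,\dots,a)$, and let $x'$ equal $a$ on $J$ and $-a$ elsewhere. Both $(x,+1)$ and $(x',-1)$ belong to $S_i$, so $h_i(x)\ne h_i(x')$. But $x$ and $x'$ agree on $J$, so $h_j(x)=h_j(x')$. This is a contradiction. ∎

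## E. Helpful Theorems

A *region* of a finite family of real polynomials is a connected component of the set on which the family has a given sign vector.

**Theorem E.1** (Basu et al., 2006, Chapter 7). *A family of $q$ polynomials of degree at most $\delta$ in $k$ variables has at most $(2q\delta)^{O(k)}$ regions.*

**Theorem E.2** (Renegar, 1992; Basu et al., 2006, Chapter 14). *Suppose membership in a subset of $\mathbb R^\ell\times\mathbb R^k$ is determined by the signs of $q$ polynomials of degree at most $\delta$. Then membership in its projection to $\mathbb R^\ell$ is determined by the signs of polynomials whose number and degrees are at most $(2q\delta)^{O(k\ell)}$.*

**Theorem E.3** (Collins, 1975; Basu et al., 2006, Sections 5.1 and 11.1). *Let $\mathcal Q$ be a family of $q$ polynomials of degree at most $\delta$ on $\mathbb R^\ell\times\mathbb R$. There is a family of polynomials on $\mathbb R^\ell$, whose number and degrees are at most $(2q\delta)^{O(1)}$, with the following property. On each of its regions $U$ there are continuous functions $\xi_1<\dots<\xi_m$, possibly none, such that every member of $\mathcal Q$ has constant sign on each of their graphs and on each band into which the graphs divide $U\times\mathbb R$.*

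**Theorem E.4** (Li et al., 2001). *There is an absolute constant $c$ such that the following holds. Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. Let $\alpha$ be a finitely supported distribution on $\mathcal Z$, let $\gamma\in(0,1)$, and let $m\ge cd/\gamma^2$ be an integer. Then some $m$-tuple $T$ from the support of $\alpha$ satisfies $|\mathrm{err}_T(\theta)-\mathrm{err}_\alpha(\theta)|\le\gamma$ for all $\theta$.*
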